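\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[Reverse Stress Testing by Conditional Means]
{Reverse Stress Testing by Conditional Means:\\
Elliptical Rigidity and the Centroid Body Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The most plausible scenario behind a large portfolio loss is often computed by rescaling the average scenario behind it. This rule is asymptotically exact for elliptical tails, and we ask whether it is exact for any others. Suppose the risk factors have a regularly varying density on $\R^d$, $d\ge2$, with tail index $s>1$ and a positive limit. The rule then holds for all portfolios exactly when a superlevel set of the tail density is a dilate of its one-sided $L_s$ centroid body. We prove that this forces an elliptical tail in each of three cases: the tail is centrally symmetric and $s\le2$; the tail has one reflection symmetry; or $d$ exceeds a threshold depending only on $s$. The first case rests on a solution of the fixed point problem for the classical centroid body operator. For $1\le p\le2$ and every $d\ge2$, the iterated $L_p$ centroid bodies of any star body converge, after dilation, to an ellipsoid.
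\end{abstract}

\maketitle

\section{Introduction}

Let $\xi\in\R^d$ be a vector of risk factors, and let $\theta\cdot\xi$ be the loss on a portfolio $\theta$. A stress test at level $u$ examines
\begin{equation}\label{eq:stresslaw}
 \textsf{Law}\bigl(\xi\mid\theta\cdot\xi\ge u\bigr).
\end{equation}
Two single scenarios are commonly reported from this law. Its mean is the average scenario, and can be estimated by averaging observed or simulated stress events. Its mode is the most plausible scenario, which is the target of reverse stress testing. Estimating the mode calls for a density estimate in $d$ dimensions.

For heavy tails, \citet{GD} make this difference precise. A generator reproduces stress laws if it preserves the limiting tail measure. Their guarantee for reverse stress testing needs the limiting tail density as well, and their implementation adds a kernel density step for that purpose. A well-known shortcut avoids this step. \citet{GKK} estimate the conditional mean and multiply it by a constant determined by the tail, and they justify the procedure for elliptical models. We call it the \emph{mean rule}.

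For linear losses, the relation between the tail measure and the tail density is a classical operator of convex geometry. Reverse stress scenarios are read from a superlevel set $K$ of the tail density. Average scenarios are read in the same way from a centroid body of $K$. This links the following two questions.

\begin{enumerate}
\item[\textbf{(Q1)}] \textbf{Validity of the mean rule:} For which heavy tails does the rescaled mean solve the reverse stress problem for every portfolio?
\item[\textbf{(Q2)}] \textbf{The centroid body problem:} Are ellipsoids the only bodies that are dilates of their own centroid bodies? Do iterated centroid bodies always approach an ellipsoid?
\end{enumerate}

To our knowledge, earlier answers to (Q2) apply only near the Euclidean ball. Our contributions are as follows.

\medskip
\noindent\textbf{i) A global solution of the centroid body problem.}
For $1\le p\le2$ and $d\ge2$, the iterated $L_p$ centroid bodies of every star body converge, after dilation, to an ellipsoid. Hence ellipsoids are the only fixed or periodic points. The case $p=1$ answers both parts of (Q2) for the classical operator, with no assumption of smoothness, convexity or closeness to a ball.

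\medskip
\noindent\textbf{ii) Rigidity of the mean rule.}
Consider a regularly varying density with a positive limit on $\R^d$ and tail index $s>1$. We show that the mean rule holds for all portfolios if and only if the tail is elliptical, provided that at least one of the following holds:
\begin{itemize}
\item the tail is centrally symmetric and $s\le2$;
\item the tail is invariant under one linear reflection, such as the exchange of two risk factors;
\item $d\ge d_0(s)$, where $d_0(s)$ depends only on $s$.
\end{itemize}
In these cases a non-elliptical tail defeats the rule on an open set of portfolios, whatever scale factor is used. We do not settle (Q1) outside these cases, and we do not compute $d_0(s)$.

\medskip
\noindent\textbf{iii) A maximum principle for centroid bodies.}
We attach to $K$ a concave function $g$ that vanishes on its boundary, and place the weight $(g(x)-t^2)^{-1/2}$ on the set $\{t^2<g(x)\}\subset\R^{d+1}$. For every $g$, this weight projects to the uniform measure on $K$. The centroid operator therefore lifts to a map $g\mapsto\tilde g$. We prove that the lifted map preserves upper bounds on $-\nabla^2g$ and, for even $g$ and $p\le2$, lower bounds as well.

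\subsection{Literature Review and Positioning}

\paragraph{\textbf{i) Reverse stress testing.}}
Selecting scenarios by plausibility is discussed by \citet{Breuer} and \citet{GKK}. \citet{MS} compare scenarios chosen by density with scenarios chosen by halfspace depth, which agree in elliptical models. Our setting and the limiting reverse stress problem are taken from \citet{GD}. That elliptical tails satisfy the mean rule is known. Our results concern the converse.

\paragraph{\textbf{ii) Centroid bodies and fixed points.}}
Centroid bodies were studied by \citet{Petty}; see \citet[Chapter~9]{Gardner}. The $L_p$ version is due to \citet{LZ}, and for the one-sided version see \citet{HS}. The closest earlier result is that of \citet{Reuter}, who shows by spherical harmonics that the $L_p$ centroid operator has no non-ellipsoidal fixed points near the ball. Local results for related operators appear in \citet{FNRZ} and \citet{Ivaki}. \citet{MSY} solve the fixed point problem for intersection bodies globally when $d\ge3$, by treating it as an Euler--Lagrange equation and applying Steiner symmetrization. Our proof uses no variational structure, and it also yields convergence of the iterates.

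\paragraph{\textbf{iii) Sources of the techniques.}}
Our upper Hessian bound is an inequality of Cram\'er--Rao type; see \citet{LYZ} for another such inequality in convex geometry. The lower bound is of Brascamp--Lieb type \citep{BL}, with evenness removing the linear term as in \citet{CFM}. Applying a maximum principle to Hessian entries follows the proof of Deicke's theorem by \citet{Brickell}. In high dimension we adapt the synchronous Langevin couplings of \citet{MG}. We have not seen the lifted operator elsewhere.

\begin{table}[ht]
\centering\small
\caption{Scope of the geometric results.}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result} & \textbf{Exponent} & \textbf{Dimension} & \textbf{Symmetry assumed}\\
\midrule
Iterates of $\Gamma_p$ (Theorem~\ref{thm:iterates}) & $1\le p\le2$ & $d\ge2$ & none\\
Fixed points of $\Gamma_p^+$ (Theorem~\ref{thm:mirror}) & $p>1$ & $d\ge2$ & one reflection\\
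Fixed points of $\Gamma_p^+$ (Theorem~\ref{thm:highdim}) & $p>1$ & $d\ge d_0(p)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textbf{Paper Outline.}}
Section~\ref{sec:setup} reduces the mean rule to a fixed point equation. Section~\ref{sec:rigidity} constructs the lifted operator and states the geometric theorems. Section~\ref{sec:rst} returns to stress testing. All proofs are in the appendices.

\paragraph{\textbf{Notation.}}
A \emph{star body} is a set $K=\{r\omega:\omega\in S^{d-1},\,0\le r\le\rho_K(\omega)\}$ with $\rho_K$ continuous and positive. Its gauge is $\|\cdot\|_K$, its volume is $|K|$, and its support function is $h_K(\theta)=\max_{x\in K}\theta\cdot x$. The Euclidean unit ball is $B$. For a symmetric matrix $M$ we write $M[a]=a^\intercal Ma$, and $\preceq$ is the positive semidefinite order. A \emph{linear reflection} is a linear involution whose fixed points form a hyperplane.

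\section{Problem Setup and Modeling Assumptions}\label{sec:setup}

We use the tail condition of \citet{GD}, on the whole space and with a finite mean.

\begin{assumption}[\textbf{Regularly varying density}]\label{as:rv}
The vector $\xi$ has a density $f_\xi$ on $\R^d$, $d\ge2$, which is continuous outside some ball. There are $s>1$ and a positive function $\varphi^\star$ such that $u^{s+d}f_\xi(uz)\to\varphi^\star(z)$ as $u\to\infty$, locally uniformly in $z\ne0$.
\end{assumption}

The limit is continuous and homogeneous of degree $-(s+d)$ \citep[Lemma~1]{GD}. Hence
\[
 \varphi^\star(z)=\|z\|_K^{-(s+d)}
\]
for a star body $K$, which we call the \emph{plausibility body}. The tail is \emph{elliptical} if $K$ is an ellipsoid centered at the origin.

\subsection{The mean rule}

For $\theta\ne0$, let $m_u(\theta)=\E[\xi/u\mid\theta\cdot\xi\ge u]$. Let $\mathcal Y_u(\theta)$ be the set of modes of \eqref{eq:stresslaw}, divided by $u$. The limiting counterparts are
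\[
 m(\theta)=\frac{\int_{\theta\cdot z\ge1}z\,\varphi^\star(z)\,dz}{\int_{\theta\cdot z\ge1}\varphi^\star(z)\,dz},
 \qquad
 \mathcal Y^\star(\theta)=\operatorname*{arg\,max}_{\theta\cdot z\ge1}\varphi^\star(z).
\]
Dominated convergence gives $m_u\to m$. By \citet[Lemma~6 and Theorem~2]{GD}, the sets $\mathcal Y_u(\theta)$ stay bounded as $u\to\infty$, and their limit points lie in $\mathcal Y^\star(\theta)$.

Every $z\in\mathcal Y^\star(\theta)$ has $\theta\cdot z=1$, whereas $\theta\cdot m(\theta)=s/(s-1)$. So only one multiple of the mean can solve the limiting reverse stress problem.

\begin{definition}[\textbf{Mean rule}]
The mean rule holds at $\theta$ if $\frac{s-1}{s}\,m(\theta)\in\mathcal Y^\star(\theta)$.
\end{definition}

\subsection{Centroid bodies}

For $p\ge1$ and a star body $K$, define convex bodies $\Gamma_pK$ and $\Gamma_p^+K$ by
\[
 h_{\Gamma_pK}(\theta)^p=\frac1{|K|}\int_K|\theta\cdot x|^p\,dx,
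 \qquad
 h_{\Gamma_p^+K}(\theta)^p=\frac1{|K|}\int_K(\theta\cdot x)_+^p\,dx .
\]
The classical centroid body is $\Gamma_1K$. Both operators commute with invertible linear maps, so both send a centered ellipsoid to a dilate of itself. The body $\Gamma_pK$ is always origin-symmetric, and $\Gamma_pK=2^{1/p}\Gamma_p^+K$ when $K=-K$.

\begin{lemma}[\textbf{Regularity}]\label{lem:reg}
Let $K$ be a star body, $p\ge1$, and $L=\Gamma_pK$ or $L=\Gamma_p^+K$. Away from the origin, $h_L^2$ and $\|\cdot\|_L^2$ are $C^2$ with positive definite Hessians. If $K$ is a dilate of $L$, they are $C^\infty$ there.
\end{lemma}

\begin{proposition}[\textbf{Reduction to a fixed point equation}]\label{prop:reduction}
Under Assumption~\ref{as:rv}, the mean rule holds at every $\theta\ne0$ if and only if the plausibility body $K$ is a dilate of $\Gamma_s^+K$.
\end{proposition}

\section{Rigidity of Centroid Bodies}\label{sec:rigidity}

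\subsection{Lifting the centroid operator}

Write $\psi(r)=r_+^p$. Its second derivative is the measure $\psi''(dr)$, which equals $p(p-1)r^{p-2}\mathbf 1\{r>0\}\,dr$ for $p>1$ and the unit mass at $0$ for $p=1$.

\begin{definition}[\textbf{Profile}]
Let $\Omega\subset\R^n$ be a convex body with the origin in its interior. A \emph{profile} on $\Omega$ is a function $g$ with Lipschitz gradient, positive inside $\Omega$ and zero on $\partial\Omega$, such that
\[
 \widehat\Omega=\{(x,t)\in\Omega\times\R:\ t^2\le g(x)\}
\]
is strictly convex. We put $D_g=-\frac12\nabla^2g$, which is defined almost everywhere, and $v(x,t)=g(x)-t^2$.
\end{definition}

Dilating $\widehat\Omega$ by $\lambda$ replaces $g$ by $\lambda^2g(\cdot/\lambda)$. The values of $D_g$ and $\nabla\sqrt g$ at corresponding points do not change.

For $\beta\in\{-\frac12,0\}$, define
\begin{equation}\label{eq:lift}
 H(w)=\int_{\widehat\Omega}\psi(w\cdot z)\,v(z)^\beta\,dz,\qquad w\in\R^{n+1}.
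\end{equation}
The function $H^{1/p}$ is sublinear, positive and $C^1$ away from the origin, and even in its last coordinate. It is therefore the support function of a strictly convex body of the form
\[
 \{(y,t)\in\widetilde\Omega\times\R:\ t^2\le\tilde g(y)\},
\]
where $\tilde g$ is continuous, positive inside $\widetilde\Omega$ and zero on its boundary.

The two values of $\beta$ serve different purposes. For $\beta=0$, the new body is a dilate of $\Gamma_p^+\widehat\Omega$. For $\beta=-\frac12$, the identity $\int_{t^2<g}(g-t^2)^{-1/2}dt=\pi$ gives
\begin{equation}\label{eq:projection}
 H(\theta,0)=\pi\int_\Omega(\theta\cdot x)_+^p\,dx .
\end{equation}
In this case $\widetilde\Omega$ is a dilate of $\Gamma_p^+\Omega$, whichever profile is chosen.

For $\theta\in\R^n$, let $Q_\theta$ be the probability measure on $\Omega$ with density proportional to
\begin{equation}\label{eq:kernel}
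 x\mapsto\int\bigl(g(x)-(r-\theta\cdot x)^2\bigr)_+^{\beta+1}\,\psi''(dr).
\end{equation}

\begin{proposition}[\textbf{Sub-mean-value inequality}]\label{prop:upper}
Let $p\ge1$ and let $g$ be a profile. Suppose either that $\beta=0$, or that $\beta=-\frac12$, $n\ge2$ and $D_g\succeq\alpha I$ for some $\alpha>0$. Then $\tilde g$ is $C^2$ inside $\widetilde\Omega$, and at every interior point $y$,
\begin{equation}\label{eq:submean}
 D_{\tilde g}(y)\preceq\int D_g\,dQ_\theta,\qquad\text{where }\theta=-\nabla\sqrt{\tilde g}\,(y).
\end{equation}
\end{proposition}

Inequality~\eqref{eq:submean} alone would allow the Hessians to decay to zero under iteration. The next result prevents this.

\begin{proposition}[\textbf{Lower Hessian bound}]\label{prop:lower}
Let $1\le p\le2$, $\beta=-\frac12$ and $n\ge2$. If $g$ is an even profile with $D_g\succeq\alpha I$, $\alpha>0$, then $D_{\tilde g}\succeq\alpha I$.
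\end{proposition}

The restriction $p\le2$ enters at one point of the proof, where $|r|^{p-2}$ must be nonincreasing in $|r|$.

\subsection{Iterates and fixed points}

Together, the two propositions confine the iterated profiles to a compact family. The averaging in \eqref{eq:submean} then drives their Hessians to a constant.

\begin{theorem}[\textbf{Convergence of iterated centroid bodies}]\label{thm:iterates}
Let $d\ge2$ and $1\le p\le2$, and let $K\subset\R^d$ be a star body. The bodies $\Gamma_p^jK$, dilated to unit volume, converge in the Hausdorff metric to a centered ellipsoid as $j\to\infty$. In particular, if $\Gamma_p^kK$ is a linear image of $K$ for some $k\ge1$, then $K$ is a centered ellipsoid.
\end{theorem}

A fixed point with a reflection symmetry already has the form $\widehat\Omega$. Then \eqref{eq:submean} applies directly with $\beta=0$, and no lower bound is needed.

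\begin{theorem}[\textbf{One reflection suffices}]\label{thm:mirror}
Let $d\ge2$ and $p>1$. If a star body $K\subset\R^d$ is a dilate of $\Gamma_p^+K$ and is invariant under a linear reflection, then $K$ is a centered ellipsoid.
\end{theorem}

In high dimension a different argument removes all symmetry assumptions. It shows that the third derivative of $\|\cdot\|_K^2$ at a fixed point is at most $C(p)/\sqrt d$ times itself.

\begin{theorem}[\textbf{High dimension}]\label{thm:highdim}
For each $p>1$ there is $d_0(p)$ such that, for $d\ge d_0(p)$, every star body $K\subset\R^d$ that is a dilate of $\Gamma_p^+K$ is a centered ellipsoid.
\end{theorem}

\section{Consequences for Reverse Stress Testing}\label{sec:rst}

\begin{theorem}[\textbf{Rigidity of the mean rule}]\label{thm:rst}
Suppose Assumption~\ref{as:rv} holds, together with at least one of the following:
\begin{enumerate}
\item[(a)] $s\le2$ and $\varphi^\star$ is even;
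\item[(b)] $\varphi^\star$ is invariant under a linear reflection;
\item[(c)] $d\ge d_0(s)$.
\end{enumerate}
Then the mean rule holds at every $\theta\ne0$ if and only if the tail is elliptical. If the tail is not elliptical, there is a nonempty open cone of portfolios $\theta$ for which
\begin{equation}\label{eq:bias}
 \liminf_{u\to\infty}\ \inf\bigl\{|z-\lambda m_u(\theta)|:\ z\in\mathcal Y_u(\theta),\ \lambda\in\R\bigr\}>0 .
\end{equation}
\end{theorem}

The error in \eqref{eq:bias} is present at the population level, so more data cannot remove it. In the original units it is of order $u$. It persists even if the scale factor $\lambda$ is tuned separately for each portfolio and stress level.

\begin{example}[\textbf{Two exchangeable risk factors}]\em
Suppose that $\varphi^\star$ is unchanged when its first two arguments are swapped. The swap is a linear reflection, so case (b) applies for all $s>1$ and $d\ge2$. No condition is placed on the remaining factors. For instance, the mean rule fails on an open cone of portfolios when $\varphi^\star(z)=\|z\|_q^{-(s+d)}$ with $q\ne2$.
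\end{example}

The case left open is $d<d_0(s)$, for tails with no reflection symmetry that either have $s>2$ or are not even.

\appendix
\section{Proofs of Main Results}

We use one differentiation formula several times. Let $H(w)=\int\psi(w\cdot z)\,\mu(dz)$, and suppose that $H$ can be differentiated twice under the integral. Since $r\psi''=(p-1)\psi'$ and $r^2\psi''=p(p-1)\psi$,
\begin{equation}\label{eq:hess}
 \nabla^2H^{1/p}(w)[\eta]=\frac{H(w)^{1/p-1}}{p}\,
 \min_{\lambda\in\R}\int\bigl((\eta-\lambda w)\cdot z\bigr)^2\,\psi''(w\cdot z)\,\mu(dz).
\end{equation}
For $p=1$ the integral is over the hyperplane $w\cdot z=0$ and does not depend on $\lambda$.

\subsection{Proofs from Section~\ref{sec:setup}}
\ \\
\noindent\textbf{Proof of Proposition~\ref{prop:reduction}:}
Let $h=h_{\Gamma_s^+K}$. In polar coordinates,
\[
 \int_{\theta\cdot z\ge1}\varphi^\star=\frac1s\int_{S^{d-1}}(\theta\cdot\omega)_+^s\rho_K^{s+d}\,d\omega,
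 \qquad
 \int_{\theta\cdot z\ge1}z\,\varphi^\star=\frac1{s-1}\int_{S^{d-1}}(\theta\cdot\omega)_+^{s-1}\omega\,\rho_K^{s+d}\,d\omega .
\]
The first expression is a constant multiple of $h(\theta)^s$, and its gradient is $s-1$ times the second. Thus $\frac{s-1}sm=\nabla\log h$. Maximizing $\varphi^\star$ means minimizing the gauge, so
\begin{equation}\label{eq:Ystar}
 \mathcal Y^\star(\theta)=\{x/h_K(\theta):\ x\in K,\ \theta\cdot x=h_K(\theta)\}.
\end{equation}
If $K$ is a dilate of $\Gamma_s^+K$, this set is $\{\nabla\log h(\theta)\}$, and the rule holds.

Conversely, suppose the rule holds at every $\theta$. By \eqref{eq:Ystar}, $\nabla\log h=\nabla\log h_K$ wherever $h_K$ is differentiable. Both functions are locally Lipschitz on the connected set $\R^d\setminus\{0\}$, so $h_K/h$ is constant. Hence $\operatorname{conv}K$ is a dilate of $\Gamma_s^+K$, which is strictly convex by Lemma~\ref{lem:reg}. Every boundary point of $\operatorname{conv}K$ is then extreme, and so lies in $K$. Since $K$ is star-shaped, $K=\operatorname{conv}K$. \qed

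\subsection{Proofs from Section~\ref{sec:rigidity}}

Fix $\theta\in\R^n$, write $z=(x,t)$, and put $r=\theta\cdot x+t$. In the variables $(x,r)$, the function $v$ becomes
\[
 v_r(x)=g(x)-(r-\theta\cdot x)^2,\qquad -\tfrac12\nabla^2v_r=D_g+\theta\theta^\intercal .
\]
The set $\{v_r>0\}$ is the projection of a section of the interior of $\widehat\Omega$. It is convex, and $v_r$ vanishes on its boundary. Define
\[
 \langle F\rangle=\int\psi''(dr)\int_{\{v_r>0\}}F\,dx,\qquad
 \sW=\frac{\langle v^{\beta+1}\rangle}{2(\beta+1)},\qquad
 \sS[\eta]=\min_\lambda\bigl\langle(\eta\cdot x-\lambda r)^2v^\beta\bigr\rangle .
\]
Then $\sW>0$ and $\sS$ is a positive definite quadratic form. Also $\int F\,dQ_\theta=\langle Fv^{\beta+1}\rangle/\langle v^{\beta+1}\rangle$ for functions $F$ of $x$.

\begin{lemma}[\textbf{Hessian of the new profile}]\label{lem:formula}
Under the hypotheses of Proposition~\ref{prop:upper}, $\tilde g$ is $C^2$ inside $\widetilde\Omega$. At an interior point $y$, with $\theta=-\nabla\sqrt{\tilde g}\,(y)$,
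\begin{equation}\label{eq:formula}
 D_{\tilde g}(y)+\theta\theta^\intercal=\sW\,\sS^{-1}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{prop:upper}:}
Fix $a,\eta\in\R^n$ and $\lambda\in\R$. For each $r$, integrate by parts along the chords of $\{v_r>0\}$ parallel to $a$. The boundary terms vanish because $\beta+1>0$ and $\nabla v_r$ is bounded. Integrating over $r$ then gives
\begin{align*}
 (\eta\cdot a)\,\sW&=-\tfrac12\bigl\langle(\eta\cdot x-\lambda r)\,(\partial_av_r)\,v^\beta\bigr\rangle,\\
 \tfrac14\bigl\langle(\partial_av_r)^2v^\beta\bigr\rangle
 &=-\frac{\langle(\partial_a^2v_r)\,v^{\beta+1}\rangle}{4(\beta+1)}
 =\sW\Bigl(\int D_g[a]\,dQ_\theta+(\theta\cdot a)^2\Bigr).
\end{align*}
Apply the Cauchy--Schwarz inequality to the first line, and minimize over $\lambda$:
\[
 (\eta\cdot a)^2\,\sW\le\sS[\eta]\Bigl(\int D_g[a]\,dQ_\theta+(\theta\cdot a)^2\Bigr).
\]
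With $\eta=\sS^{-1}a$ this reads $\sW\,\sS^{-1}[a]\le\int D_g[a]\,dQ_\theta+(\theta\cdot a)^2$. Now use \eqref{eq:formula}. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:lower}:}

\noindent\textbf{Step 1: An inequality on symmetric sets.}
Let $\ell(x,t)=\zeta\cdot x+\sigma t$, where $|\zeta|^2/\alpha+\sigma^2=1$. Let $C$ be the intersection of $\widehat\Omega$ with a slab $\{|r|\le c\}$ or with the hyperplane $\{r=0\}$, equipped with Lebesgue measure of its own dimension. We claim that
\begin{equation}\label{eq:BL}
 \int_C\ell^2v^{-1/2}\le\int_Cv^{1/2}.
\end{equation}
Since $-\frac12\nabla^2v\succeq\operatorname{diag}(\alpha I,1)$, the function $v+\ell^2$ is concave. Therefore
\[
 v_\eps:=v+2\eps\ell-\eps^2=(v+\ell^2)-(\ell-\eps)^2
\]
is jointly concave in $(z,\eps)\in C\times\R$. It is also invariant under $(z,\eps)\mapsto(-z,-\eps)$, so its superlevel sets are symmetric and convex. By Brunn's theorem, the section of such a set at $\eps=0$ has the largest volume. Integrating over levels gives $\int_C(v_\eps)_+^{3/2}\le\int_Cv^{3/2}$.

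The function
\[
 R_\eps=(v_\eps)_+^{3/2}-v^{3/2}-\tfrac32v^{1/2}(2\eps\ell-\eps^2)
\]
is nonnegative by convexity of $a\mapsto a_+^{3/2}$. Where $v>0$, $R_\eps/\eps^2\to\frac32\ell^2v^{-1/2}$ as $\eps\to0$. Since $\ell v^{1/2}$ is odd, $\int_CR_\eps\le\frac32\eps^2\int_Cv^{1/2}$. Fatou's lemma gives \eqref{eq:BL}.

\smallskip
\noindent\textbf{Step 2: Averaging over slabs.}
Both integrands in \eqref{eq:BL} are even in $z$. For $1<p\le2$, we may therefore replace $\psi''(dr)$ in $\langle\cdot\rangle$ by $\frac12p(p-1)|r|^{p-2}dr$. On the bounded set $\widehat\Omega$, this density is a positive mixture of indicators of slabs. For $p=1$ we use the hyperplane instead. By homogeneity in $(\zeta,\sigma)$, we obtain for every linear $\ell$
\[
 \langle\ell^2v^{-1/2}\rangle\le(|\zeta|^2/\alpha+\sigma^2)\,\sW .
\]
Take $\ell=\eta\cdot x-\lambda r=(\eta-\lambda\theta)\cdot x-\lambda t$. Then
\[
 \sS[\eta]\le\sW\min_\lambda\bigl(|\eta-\lambda\theta|^2/\alpha+\lambda^2\bigr)=\sW\,(\alpha I+\theta\theta^\intercal)^{-1}[\eta].
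\]
So $\sW\,\sS^{-1}\succeq\alpha I+\theta\theta^\intercal$, and \eqref{eq:formula} finishes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:iterates}:}
We use the lifted map with $n=d$ and $\beta=-\frac12$.

\smallskip
\noindent\textbf{Step 1: Uniform bounds.}
Let $K_1=\Gamma_pK$ and $g_1=1-\|\cdot\|_{K_1}^2$. By Lemma~\ref{lem:reg} and homogeneity, $g_1$ is an even profile on $K_1$ with $\alpha I\preceq D_{g_1}\preceq AI$, for some $0<\alpha\le A<\infty$. Define $g_{j+1}$ to be $\tilde g_j$, dilated so that $g_{j+1}(0)=1$, and let $K_{j+1}$ be its domain. Write $D_j=D_{g_j}$.

The lifted map preserves evenness. By \eqref{eq:projection} and Propositions~\ref{prop:upper} and \ref{prop:lower}, each $g_j$ is an even profile, $K_j$ is a dilate of $\Gamma_p^jK$, and $\alpha I\preceq D_j\preceq AI$. Since $\nabla g_j(0)=0$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
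 1-A|x|^2\le g_j(x)\le1-\alpha|x|^2,\qquad|\nabla g_j(x)|\le2A|x|\qquad(x\in K_j),\\
 A^{-1/2}B\subset K_j\subset\alpha^{-1/2}B .
\end{gathered}
\end{equation}

\smallskip
\noindent\textbf{Step 2: Two lower bounds on the kernels.}
Let $Q^j_\theta$ be the measure \eqref{eq:kernel} built from $g_j$. All constants below are independent of $j$.

First, for each $\delta>0$ there is $c_1>0$ such that
\begin{equation}\label{eq:K1}
 Q^j_\theta(\delta B)\ge c_1\qquad\text{for all }\theta\in\R^d .
\end{equation}
Indeed, $Q^j_\theta$ is the normalized $x$-marginal of $v_+^{1/2}$ times the measure $\psi''(dr)\,dx$ on $\R^{d+1}$. The latter measure is homogeneous of degree $d+p-1$. By \eqref{eq:apriori}, $v_+\le1$, $v_+$ vanishes outside a fixed ball, and $v\ge\frac12$ on all sufficiently small centered balls. Comparing the masses of two concentric balls gives \eqref{eq:K1}.

Second, for each $\eps\in(0,1)$ there is $c_2>0$ such that
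\begin{equation}\label{eq:K2}
 Q^j_\theta(dx)\ge c_2\,\mathbf 1\{g_j(x)\ge\eps\}\,dx\qquad\text{whenever }|\theta|\le\sqrt{\alpha\eps}/4 .
\end{equation}
For such $\theta$ and $x$, and for $0\le r\le\sqrt\eps/4$, we have $v_r(x)\ge3\eps/4$. Moreover, the normalizing constant in \eqref{eq:kernel} is at most $|K_j|\,\psi''([0,2])$. This gives \eqref{eq:K2}.

\smallskip
\noindent\textbf{Step 3: The Hessians become constant.}
Fix $a\in\R^d$, and let $b_j$ be the essential supremum of $D_j[a]$. By \eqref{eq:submean}, $b_j$ decreases to a limit $b(a)\ge\alpha|a|^2$.

Fix $\eps\in(0,1)$. By \eqref{eq:apriori}, there is $\delta>0$ such that $|\nabla\sqrt{g_{j+1}}|\le\sqrt{\alpha\eps}/4$ on $\delta B$ for all $j$. Then \eqref{eq:submean} and \eqref{eq:K2} give
\[
 b_j-D_{j+1}(y)[a]\ge c_2\int_{\{g_j\ge\eps\}}(b_j-D_j[a])\,dx\qquad(|y|\le\delta).
\]
The left side is nonnegative on all of $K_{j+1}$. Apply \eqref{eq:submean} once more, this time with \eqref{eq:K1}:
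\[
 b_j-b_{j+2}\ge c_1c_2\int_{\{g_j\ge\eps\}}(b_j-D_j[a])\,dx .
\]
So the integral tends to zero. By concavity, $\{g_j\ge\eps\}\supset(1-\eps)K_j$, and the rest of $K_j$ has volume $O(\eps)$. As $\eps$ is arbitrary, $\int_{K_j}|D_j[a]-b(a)|\to0$. By polarization, there is a matrix $M\succeq\alpha I$ with $\int_{K_j}\|D_j-M\|\to0$.

\smallskip
\noindent\textbf{Step 4: Convergence.}
Extend $g_j$ by zero. By \eqref{eq:apriori}, every subsequence has a further subsequence along which $K_j\to K_\infty$ and $g_j\to g_\infty$ uniformly. The limit $g_\infty$ is even, equals $1$ at the origin and vanishes on $\partial K_\infty$. Inside $K_\infty$, its distributional Hessian is $-2M$. Hence $g_\infty=1-M[x]$ there, and $K_\infty=\{M[x]\le1\}$. This limit does not depend on the subsequence.

Finally, if $\Gamma_p^kK=TK$, then $\Gamma_p^{jk}K=T^jK$ for all $j$. The symmetric convex body $K$ is thus at Banach--Mazur distance $1$ from $B$, and is an ellipsoid. \qed

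\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:mirror}:}
Choose coordinates $(x,t)\in\R^{d-1}\times\R$ in which the reflection is $t\mapsto-t$. Then $K=\{(x,t):x\in\Omega,\ t^2\le g(x)\}$ for some $\Omega$ and $g$.

By Lemma~\ref{lem:reg}, $\|(x,t)\|_K^2$ is smooth away from the origin and has a positive second derivative in $t$. It is even in $t$, so near $\partial K$ it equals $\Psi(x,t^2)$ with $\Psi$ smooth \citep{Whitney}. Moreover $\partial_2\Psi>0$. The implicit function theorem, applied to $\Psi(x,g(x))=1$, shows that $g$ is smooth up to $\partial\Omega$. Thus $g$ is a profile with $D_g$ continuous on $\Omega$.

Take $\beta=0$. The body defined by \eqref{eq:lift} is a dilate of $K$. Let $z=(x,t)\in\partial K$ have outer unit normal $w$, and fix $a\in\R^{d-1}$. For $t>0$, inequality \eqref{eq:submean} says that
\begin{equation}\label{eq:maxprinciple}
 \int_{K\cap\{w\cdot z'>0\}}(w\cdot z')^{p-2}\,v(z')\,\bigl(D_g(x')[a]-D_g(x)[a]\bigr)\,dz'\ge0,\qquad z'=(x',t').
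\end{equation}
By symmetry this also holds for $t<0$. Since $p>1$, the weight depends continuously on $w$ in $L^1(K)$, so it holds for $t=0$ too.

Let $F$ be the nonempty closed set of points $(x,t)\in\partial K$ at which $D_g(x)[a]$ is maximal. If $z\in F$, then \eqref{eq:maxprinciple} forces $F\supset\partial K\cap\{w\cdot z'>0\}$. This is a neighborhood of $z$ in $\partial K$, because $w\cdot z>0$. As $\partial K$ is connected, $F=\partial K$. So $D_g$ is constant, $g$ is quadratic, and $K$ is an ellipsoid.

It remains to locate the center. After a linear map, $K=B+x_0$ with $|x_0|<1$. Let $Y$ be one coordinate of a uniform point of $B$. The fixed point equation says that $\|(Y+r)_+\|_{L^p}$ is proportional to $1+r$ for $|r|\le|x_0|$. The first function is strictly convex on $(-1,1)$, by the equality case of Minkowski's inequality. Hence $x_0=0$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:highdim}:}
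In this proof, $c$ and $C$ denote positive constants depending only on $p$, and $d$ is large in terms of $p$. We use three standard facts on log-concave laws; see \citet[Chapter~2]{BGVV} and \citet{LV}.
\begin{enumerate}
\item[(L1)] If $Y$ is a log-concave random variable with $\E Y^2=1$, then $\|Y\|_{L^{2p}}\le C$ and $\PP(|Y|\le\eps)\le C\eps$ for all $\eps>0$.
\item[(L2)] A log-concave density on $\R^2$ with mean $\mu$ and covariance $I$ is at most $Ce^{-c|y-\mu|}$.
\item[(L3)] (Ball's theorem.) If $f$ is a log-concave density on $\R^2$ that is positive near $0$, then $y\mapsto\bigl(\int_0^\infty r^{p+1}f(ry)\,dr\bigr)^{-1/(p+2)}$ is convex.
\end{enumerate}
Let $V=\frac12\|\cdot\|_K^2$, with Legendre transform $V^*=\frac12h_K^2$. Both are smooth away from the origin by Lemma~\ref{lem:reg}. Let $X$ have density proportional to $e^{-V}$, so that $\|X\|_K^2\sim\chi^2_d$. Put $\mu=\E X$ and $h(\theta)=\|(\theta\cdot X)_+\|_{L^p}$. By polar integration, the fixed point equation becomes $h_K=\gamma h$ for some $\gamma>0$. Linear changes of coordinates do not affect $\gamma$.

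\smallskip
\noindent\textbf{Step 1: Every halfspace through the origin has mass at least $c$.}
Choose coordinates with $\E XX^\intercal=I$. By (L1), $K\subset C\gamma B$. So $d=\E|X|^2\le C\gamma^2d$, and $\gamma\ge c$.

The entropy of $X$ is $\frac d2\log(2\pi e)+\log(|K|/|B|)$, and it is at most that of a standard Gaussian vector. Hence $|K|\le|B|$. On the other hand, (L1) gives
\[
 h(\theta)\ge\tfrac12\theta\cdot\mu+\tfrac12\E|\theta\cdot X|\ge\tfrac12\theta\cdot\mu+c|\theta| .
\]
So $K$ contains a ball of radius $c\gamma$, and $\gamma\le C$.

Let $\theta,\eta$ be unit vectors, $\lambda\in(0,1)$, and $\delta=\PP(\theta\cdot X>0)$. The event $G=\{\theta\cdot X\ge-\lambda|\eta\cdot X|\}$ has probability at most $\delta+C\sqrt\lambda$, by (L1) and Chebyshev's inequality. Also
\[
 ((\theta+\lambda\eta)\cdot X)_+\le(\theta\cdot X)_++\lambda|\eta\cdot X|\mathbf 1_G .
\]
By Cauchy--Schwarz, $h_K(\theta+\lambda\eta)\le\tau:=C\delta^{1/(2p)}+C\lambda^{1+1/(4p)}$ for every unit $\eta$. Consequently $\theta\cdot X+\lambda|X|\le\tau\|X\|_K$. Taking $L^2$ norms gives $\lambda\sqrt d\le1+\tau\sqrt d$. Fix $\lambda$ so that the second term of $\tau$ is at most $\lambda/3$. For $d\ge9/\lambda^2$ we obtain $\delta\ge c$.

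From now on, use coordinates with $\operatorname{Cov}X=I$. Chebyshev's inequality in the direction $-\mu$ gives $|\mu|\le C$.

\smallskip
\noindent\textbf{Step 2: Dimension-free derivative bounds.}
Let $E$ be a two-dimensional subspace, and let $f$ be the density of the projection of $X$ on $E$. We claim that $f\ge c$ on a disc of radius $c$ about the origin. By Step~1 and (L2), every half-plane whose boundary meets a small enough disc has mass at least $c$. If $f(y)\le\eps$, then by log-concavity $f\le\eps$ on an open half-plane with $y$ on its boundary. By (L2), that half-plane has mass at most $C\sqrt\eps$. This proves the claim.

The function $F(\omega)=\int_0^\infty r^{p+1}f(r\omega)\,dr$ on the unit circle of $E$ therefore lies between $c$ and $C$. By (L3), it is $C$-Lipschitz. On that circle,
\begin{equation}\label{eq:conv}
 h^p=\cos_+^p*\,F .
\end{equation}
The kernel has an integrable second derivative, so $\|h\|_{C^3}\le C$ there. Also $h\ge c$, and by \eqref{eq:hess} the tangential second derivative $\nabla^2h[\eta]$ is at least $c$ for unit $\eta\in E$.

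Any two vectors lie in such a plane $E$. Using polarization for the third derivative, we get $cI\preceq\nabla^2V^*\preceq CI$ and $|\theta|\,\|\nabla^3V^*(\theta)\|\le C$ in operator norm. Legendre duality now gives
\begin{equation}\label{eq:kappa}
 cI\preceq\nabla^2V\preceq CI,\qquad
 \kappa:=\sup_{x\ne0}|x|\,\|\nabla^3V(x)\|\le C\sup_{\theta\ne0}|\theta|\,\|\nabla^3V^*(\theta)\|\le C .
\end{equation}
The Hessian of $V$ is homogeneous of degree zero, so its oscillation is at most $\pi\kappa$. Hence, for all $x$ and $k$,
\begin{equation}\label{eq:seconddiff}
 |\nabla V(x+k)+\nabla V(x-k)-2\nabla V(x)|\le C\kappa|k|\min(1,|k|/|x|).
\end{equation}
Set $\eps=\kappa/\sqrt d$.

\smallskip
\noindent\textbf{Step 3: Planar marginals are within $C\eps$ of Gaussian.}
Write $f=e^{-U}$, and decompose points as $(y,z)\in E\times E^\perp$. For each $y$, let
\[
 dZ^y_t=-\nabla_zV(y,Z^y_t)\,dt+\sqrt2\,dW_t,\qquad Z_0^y=0,\qquad X^y_t=(y,Z_t^y),
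\]
with the same Brownian motion $W$ for all $y$. By strong convexity, $Z^y_t$ converges in Wasserstein distance to the conditional law with density proportional to $e^{-V(y,\cdot)}$. Thus $\nabla U(y)=\lim_{t\to\infty}\E\nabla_yV(X_t^y)$. The noise cancels in differences, so Gr\"onwall's inequality gives $|X^y_t-X^{y'}_t|\le C|y-y'|$.

Fix $a\in E$, and define
\[
 \bar X_t=\tfrac12(X_t^{y+a}+X_t^{y-a}),\qquad
 e_t=\tfrac12\bigl(\nabla V(X^{y+a}_t)+\nabla V(X_t^{y-a})\bigr)-\nabla V(\bar X_t).
\]
By \eqref{eq:seconddiff}, $|e_t|\le C\kappa|a|\min(1,|a|/|X^y_t|)$. The upper Hessian bound shows that the conditional density on $E^\perp$ is at most $C^{d-2}$. Under that law, $\PP(|Z|\le r)\le(Cr/\sqrt d)^{d-2}$, so $\E|Z|^{-1}\le C/\sqrt d$. Therefore $\limsup_t\E|e_t|\le C\eps|a|^2$.

The difference $\Delta_t=\bar X_t-X^y_t$ lies in $E^\perp$, starts at zero, and satisfies $\frac d{dt}|\Delta_t|\le-c|\Delta_t|+|e_t|$. So $\limsup_t\E|\Delta_t|\le C\eps|a|^2$ as well. Combining these bounds,
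\[
 |\nabla U(y+a)+\nabla U(y-a)-2\nabla U(y)|\le C\eps|a|^2 .
\]
By mollification, $\nabla^2U$ is $C\eps$-Lipschitz.

We have $\nabla^2U\preceq CI$ by the coupling, and $\nabla^2U\succeq cI$ by Pr\'ekopa's theorem. Step~2 and (L2) bound $U(0)$ and $\nabla U(0)$. Let $q$ be the quadratic Taylor polynomial of $U$ at $0$. Then
\[
 |f-e^{-q}|+|\nabla f-\nabla e^{-q}|\le C\eps\,e^{-c|y|^2}.
\]
In particular, the mass, mean and covariance of $e^{-q}$ are within $C\eps$ of those of $f$. The same bound therefore holds with $e^{-q}$ replaced by the density of the projection of $N(\mu,I)$ on $E$.

Let $N$ be a standard normal variable, and define
\[
 \phi(r)=\|(N+r)_+\|_{L^p},\qquad h_\mu(\theta)=|\theta|\,\phi(\mu\cdot\theta/|\theta|).
\]
This is the function $h$ of the law $N(\mu,I)$. By \eqref{eq:conv}, on every great circle,
\begin{equation}\label{eq:gauss}
 \bigl\|V^*-\tfrac12\gamma^2h_\mu^2\bigr\|_{C^3}\le C\eps .
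\end{equation}
On the same circles $\|h_\mu^2-h_0^2\|_{C^3}\le C|\mu|$, and $h_0^2$ is a quadratic form. So \eqref{eq:kappa} yields
\begin{equation}\label{eq:kappamu}
 \kappa\le C(|\mu|+\eps).
\end{equation}

\smallskip
\noindent\textbf{Step 4: The mean is at most $C\eps$.}
Suppose $\mu\ne0$. Put $e=\mu/|\mu|$ and $\theta_e=\theta\cdot e$. With $\phi$ and $\phi'$ evaluated at $|\mu|\theta_e/|\theta|$,
\[
 \partial_e\bigl(\tfrac12h_\mu^2\bigr)(\theta)=\theta_e\phi^2+|\mu|\,\phi\phi'\,\bigl(|\theta|-\theta_e^2/|\theta|\bigr)
 \ge\theta_e\,\phi(0)^2+c|\mu|\,(|\theta|-|\theta_e|).
\]
Here we used that $\phi$ is increasing and that $\phi\phi'\ge c$ on $[-|\mu|,|\mu|]$.

Let $\Theta=\nabla V(X)$, so that $X=\nabla V^*(\Theta)$. Integration by parts gives $\E\Theta=0$ and $\E\Theta_e^2=\E\,\partial_e^2V(X)\le C$. Since $h_K(\Theta)=\|X\|_K$, we also have $c\sqrt d\le\E|\Theta|\le C\sqrt d$. By \eqref{eq:gauss},
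\[
 |\mu|=\E\,\partial_eV^*(\Theta)\ge c|\mu|\,(c\sqrt d-C)-C\eps\sqrt d .
\]
For large $d$, this gives $|\mu|\le C\eps$.

Now \eqref{eq:kappamu} reads $\kappa\le C\kappa/\sqrt d$. For large $d$ it forces $\kappa=0$. So $V$ is a quadratic form, and $K$ is a centered ellipsoid. \qed

\subsection{Proofs from Section~\ref{sec:rst}}
\ \\
\noindent\textbf{Proof of Theorem~\ref{thm:rst}:}
By Proposition~\ref{prop:reduction}, the rule holds at every $\theta$ exactly when $K$ is a dilate of $\Gamma_s^+K$. Centered ellipsoids have this property. The converse follows from Theorem~\ref{thm:iterates} in case (a), where $\Gamma_sK=2^{1/s}\Gamma_s^+K$. It follows from Theorem~\ref{thm:mirror} in case (b), and from Theorem~\ref{thm:highdim} in case (c).

By \eqref{eq:Ystar}, the rule holds at $\theta$ exactly when $\frac{s-1}s\|m(\theta)\|_K\,h_K(\theta)=1$. The left side is continuous and homogeneous of degree zero, so the rule fails on an open cone. For $\theta$ in this cone, the compact set $\mathcal Y^\star(\theta)$ does not meet the line through $0$ and $m(\theta)$. Since $m_u(\theta)\to m(\theta)\ne0$, and the bounded sets $\mathcal Y_u(\theta)$ accumulate only in $\mathcal Y^\star(\theta)$, we obtain \eqref{eq:bias}. \qed

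\section{Proofs of Technical Lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:reg}:}
In both cases, $H=h_L^p$ has the form $H(\theta)=\int_{S^{d-1}}\psi(\theta\cdot\omega)F(\omega)\,d\omega$, where $F$ is positive and as smooth as $\rho_K$. Mollifying $\psi$ and passing to the limit gives, for unit $\theta$,
\[
 \nabla^2H(\theta)=\int_{S^{d-1}}\psi''(\theta\cdot\omega)\,\omega\omega^\intercal F(\omega)\,d\omega .
\]
This is the spherical convolution of $\omega\omega^\intercal F$ with a finite zonal measure. Rotating $\theta$ to a fixed pole shows that it is $C^k$ whenever $F$ is, for each $k\ge0$.

By \eqref{eq:hess}, $\nabla^2h_L(\theta)[\eta]>0$ unless $\eta$ is parallel to $\theta$. Since $\nabla h_L(\theta)\cdot\theta>0$, the Hessian of $h_L^2$ is positive definite. The function $\frac12\|\cdot\|_L^2$ is the Legendre transform of $\frac12h_L^2$. It therefore has the same smoothness and a positive definite Hessian. Thus $\rho_K\in C^k$ implies $\rho_L\in C^{k+2}$, and a fixed point is $C^\infty$ by induction. \qed

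\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:formula}:}
We first check that $\theta\mapsto H(\theta,1)$ is $C^2$. For this, we show that $v_r^\beta\mathbf 1\{v_r>0\}$ depends continuously on $(\theta,r)$ in $L^1(\Omega)$. Strict convexity of $\widehat\Omega$ makes $\{v_r=0\}$ a null set. So these functions converge almost everywhere along any convergent sequence of parameters. For $\beta=0$, bounded convergence applies.

For $\beta=-\frac12$, let $M=\max v_r>0$ and $O=\{v_r>0\}$. Concavity gives $|\{0<v_r<\delta M\}|\le n\delta|O|$, and strong concavity gives $|O|\le CM^{n/2}$. Here $C$ does not depend on $(\theta,r)$. Hence $\int_Ov_r^{-3/4}\le CM^{n/2-3/4}$, which is bounded because $n\ge2$ and $M\le\max g$. The family is thus uniformly integrable, and continuity follows.

For a smooth convex function in place of $\psi$, differentiating \eqref{eq:lift} and substituting $t=r-\theta\cdot x$ gives $\nabla_\theta^2H(\theta,1)=\langle xx^\intercal v^\beta\rangle$. By the continuity just proved, this formula passes to the limit under mollification of $\psi$, locally uniformly in $\theta$. So $H(\cdot,1)$ is $C^2$.

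Let $h=H^{1/p}$, let $\tau$ denote the last coordinate of $w$, and put $k_\theta=\frac1pH(\theta,1)^{1/p-1}$. By \eqref{eq:hess},
\[
 \nabla_\theta^2h(\theta,1)=k_\theta\,\sS .
\]
Since $t\,v^\beta=-\partial_tv^{\beta+1}/(2(\beta+1))$, integration by parts in $t$ gives
\[
 \partial_\tau h(\theta,1)=k_\theta\int_{\widehat\Omega}\psi'(\theta\cdot x+t)\,t\,v^\beta\,dz=k_\theta\,\sW .
\]

Let $f=\sqrt{\tilde g}$, which is concave. Then $h(\theta,1)=\max_y\{\theta\cdot y+f(y)\}$, so $h(\cdot,1)$ is the convex conjugate of $-f$. Its Hessian is positive definite. Therefore $\theta\mapsto y=\nabla_\theta h(\theta,1)$ is a $C^1$ diffeomorphism from $\R^n$ onto the interior of $\widetilde\Omega$. The support point in direction $(\theta,1)$ is $\nabla h(\theta,1)=(y,f(y))$. Consequently $f$ is $C^2$, with
\[
 f(y)=k_\theta\,\sW,\qquad\nabla f(y)=-\theta,\qquad\nabla^2f(y)=-(k_\theta\,\sS)^{-1}.
\]
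Finally, $D_{\tilde g}=-f\,\nabla^2f-\nabla f\,\nabla f^\intercal=\sW\,\sS^{-1}-\theta\theta^\intercal$. \qed

\begin{thebibliography}{99}

\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Brazitikos et~al.(2014)]{BGVV}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem[Breuer et~al.(2009)]{Breuer}
T.~Breuer, M.~Janda\v{c}ka, K.~Rheinberger, and M.~Summer. How to find plausible, severe, and useful stress scenarios. \emph{Int. J. Central Banking}, 5:205--224, 2009.

\bibitem[Brickell(1965)]{Brickell}
F.~Brickell. A new proof of Deicke's theorem on homogeneous functions. \emph{Proc. Amer. Math. Soc.}, 16:190--191, 1965.

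\bibitem[Cordero-Erausquin et~al.(2004)]{CFM}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214:410--427, 2004.

\bibitem[Fish et~al.(2011)]{FNRZ}
A.~Fish, F.~Nazarov, D.~Ryabogin, and A.~Zvavitch. The unit ball is an attractor of the intersection body operator. \emph{Adv. Math.}, 226:2629--2642, 2011.

\bibitem[Gardner(2006)]{Gardner}
R.~J. Gardner. \emph{Geometric Tomography}. Cambridge University Press, second edition, 2006.

\bibitem[Glasserman et~al.(2015)]{GKK}
P.~Glasserman, C.~Kang, and W.~Kang. Stress scenario selection by empirical likelihood. \emph{Quant. Finance}, 15:25--41, 2015.

\bibitem[Gupta and Deo(2026)]{GD}
M.~Gupta and A.~Deo. Simulating stress laws under extremal dependence: Characterizing what generative models must preserve. arXiv:2608.13056, 2026.

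\bibitem[Haberl and Schuster(2009)]{HS}
C.~Haberl and F.~E. Schuster. General $L_p$ affine isoperimetric inequalities. \emph{J. Differential Geom.}, 83:1--26, 2009.

\bibitem[Ivaki(2017)]{Ivaki}
M.~N. Ivaki. The second mixed projection problem and the projection centroid conjectures. \emph{J. Funct. Anal.}, 272:5144--5161, 2017.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem[Lutwak et~al.(2002)]{LYZ}
E.~Lutwak, D.~Yang, and G.~Zhang. The Cramer--Rao inequality for star bodies. \emph{Duke Math. J.}, 112:59--81, 2002.

\bibitem[Lutwak and Zhang(1997)]{LZ}
E.~Lutwak and G.~Zhang. Blaschke--Santal\'o inequalities. \emph{J. Differential Geom.}, 47:1--16, 1997.

\bibitem[Mackey and Gorham(2016)]{MG}
L.~Mackey and J.~Gorham. Multivariate Stein factors for a class of strongly log-concave distributions. \emph{Electron. Commun. Probab.}, 21, paper 56, 2016.

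\bibitem[McNeil and Smith(2012)]{MS}
A.~J. McNeil and A.~D. Smith. Multivariate stress scenarios and solvency. \emph{Insurance Math. Econom.}, 50:299--308, 2012.

\bibitem[Milman et~al.(2025)]{MSY}
E.~Milman, S.~Shabelman, and A.~Yehudayoff. Fixed and periodic points of the intersection body operator. \emph{Invent. Math.}, 241, 2025.

\bibitem[Petty(1961)]{Petty}
C.~M. Petty. Centroid surfaces. \emph{Pacific J. Math.}, 11:1535--1547, 1961.

\bibitem[Reuter(2023)]{Reuter}
C.~Reuter. Local fixed point results for centroid body operators. arXiv preprint, 2023.

\bibitem[Whitney(1943)]{Whitney}
H.~Whitney. Differentiable even functions. \emph{Duke Math. J.}, 10:159--160, 1943.

\end{thebibliography}
\end{document}
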